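\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\title{Optimality of Differentially Private Accelerated Gradient Methods under Monotone Budget Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuru, Birbil, Gürbüzbalaban and Yıldırım divide a pure privacy budget among the iterations of Nesterov's method, giving more to the later ones. Their error bound exceeds the error of private mean estimation by a factor of order $\sqrt{\kappa}$, where $\kappa$ is the condition number. We show that this factor is unavoidable for every first-order algorithm with public iterates and nondecreasing per-iteration budgets, whatever its update rule and its privacy mechanism. The lower bound is tight up to a constant once the dimension $d$ exceeds $\sqrt{\kappa}$ by a logarithmic factor. In general, the optimal factor is $\min\{\sqrt{\kappa},d\}$ up to logarithms. For Laplace noise in high dimension, we also show that budgets consisting of $p$ monotone runs can gain at most a factor of order $p^{3}$.
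\end{abstract}

\section{Introduction}\label{sec:intro}

A data holder who publishes the iterates of an optimization algorithm discloses something about the data at every step. Differential privacy \cite{DR14} limits this disclosure by a budget $\epsilon$. The standard way to respect the budget is to make iteration $t$ private with parameter $\epsilon_t$, where $\sum_t\epsilon_t\leq\epsilon$. The designer then has to choose both an update rule and an allocation $(\epsilon_t)$.

Kuru, Birbil, Gürbüzbalaban and Yıldırım \cite{KBGY} study this choice for a $\mu$-strongly convex and $L$-smooth empirical risk on $\RR^d$, with $n$ data points and gradients of $L_1$ sensitivity $S_1$. Their algorithm DP-NAG-opt is Nesterov's accelerated gradient (NAG) method with Laplace noise and geometrically increasing budgets. After enough iterations, their bound on its error is of order $\sqrt{\kappa}\,\Delta$, where
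\begin{equation}\label{eq:Delta}
\kappa=\frac{L}{\mu},\qquad \Delta=\frac{dS_1^2}{\mu n^2\epsilon^2}.
\end{equation}
The quantity $\Delta$ is the error of the Laplace mechanism for mean estimation. It cannot be improved by more than a constant when $n\epsilon$ is large compared with $d$ \cite{HT10,GGKKM}. We ask whether the remaining factor is necessary: \emph{must the number $\sqrt{\kappa}$, which measures running time when there is no privacy, appear in the error of a private gradient method?}

Earlier work on allocation optimizes the guarantee of a chosen method, and therefore does not answer this question. Besides \cite{KBGY}, examples are \cite{HWZ21,BS26} for Gaussian noise, \cite{LK18} for budgets that adapt to the run, and \cite{VG24} for inexact oracles of tunable cost. Acceleration in private estimation is studied further in \cite{ML25}. On the other side, the lower bounds in \cite{BST14,GGKKM} come from mean estimation and do not grow with $\kappa$. Bassily, Smith and Thakurta \cite{BST14} note that they know no way to reach their optimal pure privacy rates by gradient descent, but they prove no obstruction. The closest lower bounds are those of Menart and Nikolov \cite{MN25} for methods that use private gradient oracles. These bound the number of gradient evaluations. We are looking for a level of error that further iterations do not remove.

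\smallskip
\textbf{Contributions:} Our first result concerns increasing allocations, which include the uniform one and that of DP-NAG-opt. For large enough $n$, every first-order algorithm with $T$ public iterates and such an allocation has error at least of order
\[
\min\Big\{\sqrt{\kappa},\ \frac{d}{\ln(dT)}\Big\}\,\Delta
\]
on some dataset (Theorem \ref{thm:increasing}). The algorithm may be nonlinear, may choose its budgets adaptively, and may apply any private mechanism to all the individual gradients computed so far. Hence DP-NAG-opt is minimax optimal in this class, up to an absolute constant, when $d\geq\sqrt{\kappa}\ln(dT)$. For smaller $d$, a cutting plane method matches the bound up to logarithms (Proposition \ref{prop:cut}).

Our second result concerns allocations that rise and fall, as those of multi-stage methods do. If the noise is Laplace, the dimension is high, and the allocation consists of $p$ monotone runs, then the error is at least of order $\sqrt{\kappa}\,\Delta/p^3$ (Theorem \ref{thm:runs}). A polynomial improvement over DP-NAG-opt would thus need a budget that changes direction polynomially many times.

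Both proofs use objectives in which two kinds of obstacle must be passed in a prescribed order. A \emph{gate} can be passed in one iteration, but only by spending a large budget. A \emph{chain} takes many iterations, even with exact gradients. If a chain is hidden behind a gate, the large expenditure has to come early, and an increasing allocation must then keep paying at that rate throughout the chain.

Several ingredients are borrowed. Maxima of random linear functions with decreasing offsets are due to Nemirovski \cite{N94}. Smoothed versions, and norm terms that guard against distant queries, appear in \cite{DG20,BJLLS}. Garg et al.\ \cite{GKNS} obtain a nonsmooth lower bound in linear dimension from a maximum whose pieces can be found in any order. Our chains are a smooth counterpart, in which random offsets prevent near-ties as in the isolation lemma \cite{MVV}. What we add is the gate, and its use to force an order on the spending of the budget.

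Finally, we point out the limits of these results. They concern algorithms that account for privacy iteration by iteration, and are not lower bounds for all $\epsilon$-differentially private algorithms. They also do not settle the case of rapidly oscillating allocations.

\section{Preliminaries}\label{sec:prelim}

For a dataset $Y=(y_1,\dots,y_n)\in\mathcal{Y}^n$ and a publicly known loss $f$, we wish to minimize
\[
F(x)=\frac1n\sum_{i=1}^n f(x;y_i),\qquad x\in\RR^d.
\]
We assume that $F$ belongs to the class $\mathcal{S}_{\mu,L}(\RR^d)$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. We write $x^\ast$ for the minimizer and $F^\ast$ for the minimum, and call $F(x)-F^\ast$ the error of $x$. Norms without a subscript are Euclidean. The letters $c$ and $C$ stand for sufficiently small and sufficiently large positive absolute constants.

\begin{asmp}[Bounded $L_1$ sensitivity]\label{asmp:sens}
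For all $x\in\RR^d$ and $y,y'\in\mathcal{Y}$, we have $\|\nabla f(x;y)-\nabla f(x;y')\|_1\leq S_1$.
\end{asmp}

The following model covers the algorithms of \cite{KBGY}, with or without subsampling. The definition of differential privacy and the known results that we use are collected in Appendix \ref{app:known}.

\begin{defn}[Private first-order algorithm]\label{def:alg}
The public history before round $t$ consists of a public random seed and the releases $o_1,\dots,o_{t-1}$. In round $t=1,\dots,T$:
\begin{enumerate}
\item A point $z_t\in\RR^d$ and a budget $\epsilon_t>0$ are chosen as functions of the public history.
\item The data holder evaluates $f(z_t;y_i)$ and $\nabla f(z_t;y_i)$ for all $i$.
\item A release $o_t$ is computed from the public history, all evaluations made so far, and fresh randomness. For each fixed public history, $o_t$ is $\epsilon_t$-differentially private.
\end{enumerate}
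We require $\sum_t\epsilon_t\leq\epsilon$ on every history. The output $z_{T+1}$ is a function of the final public history. We speak of a \emph{Laplace algorithm} if $o_t=\nabla F(z_t)+\eta_t$, where $\eta_t$ has independent $\textup{Laplace}(b_t)$ components with $b_t=S_1/(n\epsilon_t)$.
\end{defn}

All rules are measurable. We extend them arbitrarily to evaluations that do not come from a dataset, so that an algorithm can be run on any functions.

\begin{defn}[Runs]\label{def:runs}
An allocation is \emph{increasing} on an interval of rounds if $\epsilon_s\leq2\epsilon_t$ for all $s<t$ in the interval. It is \emph{decreasing} there if $\epsilon_t\leq2\epsilon_s$ for all such $s,t$. It has \emph{$p$ runs} if $\{1,\dots,T\}$ can be split into at most $p$ intervals, on each of which it is increasing or decreasing. An algorithm has one of these properties if its allocation has it on every history.
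\end{defn}

The factor $2$ only enlarges the classes to which the lower bounds apply. The allocation of DP-NAG-opt is increasing. That of its multi-stage version in \cite{KBGY} has one run per stage. We record the guarantee of DP-NAG-opt in the form that we will match.

\begin{prop}[\cite{KBGY}]\label{prop:nag}
Let $\kappa>1$ and $F(x_0)-F^\ast\leq E_0$. The Laplace algorithm that runs NAG from $x_0$ with stepsize $1/L$ and budgets $\epsilon_t\propto(1-\kappa^{-1/2})^{(T-t)/3}$ summing to $\epsilon$ has expected error at most
\[
2(1-\kappa^{-1/2})^TE_0+54\sqrt{\kappa}\,\Delta.
\]
\end{prop}
\begin{proof}
Since $\EE\|\eta_t\|^2=2db_t^2$, the noise term in Theorem \ref{thm:aybat} equals $(2\Delta/\kappa)\big(\sum_t(1-\kappa^{-1/2})^{(T-t)/3}\big)^3$. The sum is at most $3\sqrt{\kappa}$.
\end{proof}

\section{A Family of Hard Objectives}\label{sec:family}

Our objectives are smoothed maxima of convex \emph{pieces}. Fix an integer $k\geq2$ and an even integer $M\geq2$. The pieces form groups $1,\dots,k$. Group $i$ is either a \emph{gate}, with $M_i=1$ piece, or a \emph{chain}, with $M_i=M$ pieces. Set
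\[
N=kM,\qquad w=\frac1{4k},\qquad \gamma=\frac{w}{64M},\qquad r(x)=\sqrt{1+\|x\|^2}.
\]
A piece $j$ of group $i$ is the function
\begin{equation}\label{eq:piece}
h_j(x)=a_j^\top x+\omega_j r(x),\qquad a_j=4\sqrt{kM_i}\,u_j,\qquad \omega_j=w\big(4(k-i)+U_j\big)\in[0,1].
\end{equation}
Here $u_j$ is uniform on $\{\pm d^{-1/2}\}^d$. The offset $U_j$ is uniform on $[0,1]$ in a chain and is zero in a gate. All these parameters are independent. We call them \emph{regular} if the Gram matrix of the $u_j$ has its eigenvalues in $[1/2,2]$. By Theorem \ref{thm:gram}, this has probability at least $31/32$ when $d\geq CN$.

We smooth the maximum in the manner of \cite{N05}, and define
\begin{equation}\label{eq:G}
\Phi(h)=\max_{\pi\geq0,\ \sum_j\pi_j=1}\Big\{\pi^\top h-\frac\gamma2\|\pi\|^2\Big\},\qquad G(x)=\frac12\|x\|^2+\Phi(h(x)).
\end{equation}
The maximizer $\pi=\nabla\Phi(h)$ is the projection of $h/\gamma$ onto the simplex. It is therefore $\gamma^{-1}$-Lipschitz in $h$, and
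\begin{equation}\label{eq:weights}
\pi_j=(h_j-\nu)_+/\gamma\quad\text{for some }\nu\geq\max_lh_l-\gamma.
\end{equation}
We say that piece $j$ is \emph{active} at $x$ if $\pi_j>0$ there, and \emph{quiet} at $x$ if $|a_j^\top x|\leq w\,r(x)$. Deleting pieces that are inactive at $x$ changes neither $G(x)$ nor $\nabla G(x)$. For a fixed $x$ and a piece $j$ of group $i$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\PP(j\text{ is not quiet at }x)\leq2\exp\Big(-\frac{d}{512k^3M_i}\Big).
\end{equation}

Informally, a piece stays quiet until the algorithm has learned something about its direction. The next lemma shows that a quiet piece hides the later groups and keeps the error large. It is proved in Appendix \ref{app:geometry}.

\begin{lem}\label{lem:geometry}
The following statements hold.
\begin{enumerate}
\item[(i)] $\|\nabla h_j(x)\|\leq5\sqrt N$ for all $j$ and $x$. Hence $\|\nabla G(x)-x\|\leq5\sqrt N$.
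\item[(ii)] If two pieces from different groups are quiet at $x$, then the one from the later group is inactive at $x$.
\item[(iii)] For regular parameters, $G\in\mathcal{S}_{1,\,13000N^2}(\RR^d)$ and $G(0)-\min G\leq18$. Moreover, $G(x)-\min G\geq1/2$ whenever some piece is quiet at $x$.
\end{enumerate}
\end{lem}

Given points $z_1,\dots,z_{T+1}$, let $t_j$ be the first $t\leq T$ such that piece $j$ is active at $z_t$, with $t_j=T+1$ if there is none. The second lemma says that a piece cannot be learned before it is active, and that a chain takes about $M$ rounds to uncover. It uses no privacy assumption. The proof is in Appendix \ref{app:hiding}.

\begin{lem}\label{lem:hiding}
Fix a group $i$. Let the points $z_t$ and a time $\tau$ be produced by rules under which $z_t$ and the event $\{\tau=t\}$ depend only on the values and gradients of $G$ at $z_1,\dots,z_{t-1}$, the parameters of the other groups, and independent random seeds.
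\begin{enumerate}
\item[(a)] Except with probability $2M_i(T+1)\exp(-d/(512k^3M_i))$, every piece $j$ of group $i$ is quiet at $z_1,\dots,z_{t_j}$.
\item[(b)] If group $i$ is a chain, then the probability that all its pieces satisfy $t_j\leq T$ and $\tau\leq t_j<\tau+M/2$ is at most $1/64$.
\end{enumerate}
\end{lem}

The objectives presented to the algorithm will be
\begin{equation}\label{eq:scaling}
F(x)=\frac{\lambda^2}{\mu}\,G\Big(\frac{\mu x}{\lambda}\Big)
\end{equation}
for a suitable $\lambda>0$. When we apply the two lemmas, we multiply the points of the algorithm by $\mu/\lambda$ and keep their names. By Lemma \ref{lem:geometry}(iii), an output at which some piece is quiet has error at least $\lambda^2/(2\mu)$.

\section{Lower Bounds for Private First-Order Algorithms}\label{sec:lower}

\subsection{Increasing allocations}

We first outline the argument. Take a gate followed by a chain, and store each coordinate of the gate in a small number of data points. The information that the releases carry about the gate is governed by $\sum_t\epsilon_t^2$, whereas privacy is charged according to $\sum_t\epsilon_t$. The gate has to be passed while about $M$ rounds remain. At that time an increasing allocation is still spending $O(\epsilon/M)$ per round, so the sum of squares is only $O(\epsilon^2/M)$. This is $M$ times less than a single release with the full budget would provide.

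The first part of this argument does not need monotonicity, and we state it separately. A proof is given in Appendix \ref{app:late}.

\begin{prop}\label{prop:late}
Let $d\geq2$, let $M$ be even with $2\leq M\leq c\min\{\sqrt\kappa,d/\ln(dT)\}$, and let $0<\rho\leq10^{-6}$ and $n\geq Cd\sqrt{M/\rho}$. There is a loss satisfying Assumption \ref{asmp:sens}, with $f(\cdot;y)\in\mathcal{S}_{\mu,L}(\RR^d)$ for all $y$, that has the following property. Consider a private first-order algorithm and a time $\tau\in\{1,\dots,T+1\}$ such that $\{\tau=t\}$ is determined by the public history before round $t$. Suppose that, on every history,
\[
\sum_{t<\tau}\epsilon_t^2\leq\rho\qquad\text{and}\qquad\tau+M/2>T.
\]
Then on some dataset its error is at least $c\,dS_1^2/(\mu n^2\rho)$ with probability at least $3/4$.
\end{prop}

Note that the budgets of rounds $\tau,\dots,T$ do not appear in the conclusion. The bound would hold even if the gradients in those rounds were published exactly.

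\begin{thm}\label{thm:increasing}
Let $d\geq2$ and $K=\min\{\sqrt\kappa,d/\ln(dT)\}$. Suppose that $K\geq C$, $\epsilon\leq1$ and $n\epsilon\geq CdK$. There is a loss satisfying Assumption \ref{asm:sens-ref}, with $f(\cdot;y)\in\mathcal{S}_{\mu,L}(\RR^d)$ for all $y$, such that for every private first-order algorithm with an increasing allocation there is a dataset on which
\[
\PP\big(F(z_{T+1})-F^\ast\geq cK\Delta\big)\geq3/4.
\]
\end{thm}
\makeatletter\begingroup\def\@currentlabel{2.1}\label{asm:sens-ref}\endgroup\makeatother
\begin{proof}
Take the largest $M$ allowed in Proposition \ref{prop:late}. Let $\tau$ be the first round with $\epsilon_\tau>4\epsilon/M$, or $T+1$ if there is none. Each of the rounds $\tau,\dots,T$ spends more than $2\epsilon/M$, so there are fewer than $M/2$ of them. Moreover,
\[
\sum_{t<\tau}\epsilon_t^2\leq\frac{4\epsilon}{M}\sum_t\epsilon_t\leq\frac{4\epsilon^2}{M}=:\rho.
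\]
Our assumptions give $\rho\leq10^{-6}$ and the required bound on $n$. Proposition \ref{prop:late} now yields an error of order $M\Delta$.
\end{proof}

\begin{rem}
The bound is not caused by a poor starting point. By Lemma \ref{lem:geometry}(iii), the origin has error $O(K\Delta)$ on the hard datasets. If $d\geq\sqrt\kappa\ln(dT)$, then Theorem \ref{thm:increasing} matches Proposition \ref{prop:nag} up to an absolute constant as soon as $T\geq\sqrt\kappa\ln(1+E_0/\Delta)$.
\end{rem}

\begin{rem}
Under zero-concentrated differential privacy \cite{BS16}, the quantity that accumulates over the rounds is itself a sum of squares. The step from Proposition \ref{prop:late} to Theorem \ref{thm:increasing} then loses no factor of $M$. The phenomenon is specific to the linear composition of pure privacy budgets.
\end{rem}

\subsection{Allocations with several runs}

An algorithm could pass a single gate with one early burst of spending, and then return to small budgets. To prevent this, we use more gates than the allocation has runs and put a chain on both sides of every gate. Most gates are then passed inside a run. Whether that run increases or decreases, one of the two neighboring chains must be paid for at the rate used for the gate.

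This creates a difficulty that a single gate does not have. The algorithm can query a point at which a gate ties with an earlier chain, whose pieces are much steeper. The gradient at such a point reveals $a_j^\top x$ at little cost. We show that this leak is one-dimensional and that the budget limits how often it can be read. The proof is given in Appendix \ref{app:runs}.

\begin{thm}\label{thm:runs}
Let $p\geq1$ be an integer. Suppose that $\sqrt\kappa\geq Cp$, $d\geq Cp^3\kappa\ln^2(\kappa T)$ and $n\epsilon\geq Cd\sqrt\kappa$. There is a loss satisfying Assumption \ref{asmp:sens}, with $f(\cdot;y)\in\mathcal{S}_{\mu,L}(\RR^d)$ for all $y$, such that for every Laplace algorithm whose allocation has $p$ runs there is a dataset on which
\[
\PP\Big(F(z_{T+1})-F^\ast\geq\frac{c\sqrt\kappa}{p^3}\,\Delta\Big)\geq3/4.
\]
\end{thm}

Thus, in high dimension, decreasing and single-peaked allocations can improve on DP-NAG-opt by at most a constant. Schemes with logarithmically many stages or restarts, each with a monotone allocation, can improve on it by at most a polylogarithmic factor.

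\section{A Matching Algorithm in Low Dimension}\label{sec:upper}

When $d$ is much smaller than $\sqrt\kappa$, the other term in Theorem \ref{thm:increasing} is nearly attained by the center of gravity method. The reason is that a cut is affected only by the component of the noise along $z_t-x^\ast$, which has size $b_t$ rather than $\sqrt d\,b_t$. This observation is due to Sidford and Zhang \cite{SZ23} and Marsden et al.\ \cite{MOSZ}. We combine it with an accuracy certificate \cite{NOR} and with budgets that double from stage to stage. The algorithm and its analysis are in Appendix \ref{app:cut}.

\begin{prop}\label{prop:cut}
Suppose that a point $x_0$ with $F(x_0)-F^\ast\leq E_0$ is known. Let $Q=2+\lceil\log_2(1+dE_0/\Delta)\rceil$ and $\ell=\ln(3d\kappa Q)$. There is a Laplace algorithm with an increasing allocation and $T\leq Cd\ell Q$ rounds whose error is at most $Cd\ell^4\Delta$ with probability at least $3/4$.
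\end{prop}

Under the assumptions of Theorem \ref{thm:increasing}, the best error attainable with an increasing allocation is therefore $\min\{\sqrt\kappa,d\}\,\Delta$, up to logarithmic factors.

\section{Conclusions}\label{sec:conclusions}

We determined the optimal error of private first-order algorithms with increasing budgets, up to a constant in high dimension and up to logarithms in general. It is the error of private mean estimation multiplied by $\min\{\sqrt\kappa,d\}$. In particular, the factor $\sqrt\kappa$ in the guarantee of \cite{KBGY} cannot be removed in high dimension by changing the update rule or the mechanism, as long as the allocation stays increasing.

Two questions remain. We do not know whether the exponent of $p$ in Theorem \ref{thm:runs} is sharp. We also do not know whether a Laplace algorithm with a rapidly oscillating allocation can achieve error $o(\sqrt\kappa)\Delta$ on all of $\mathcal{S}_{\mu,L}(\RR^d)$, uniformly in $d$.

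\appendix
\section{Definitions and Known Results}\label{app:known}

\begin{defn}[$\epsilon$-differential privacy, \cite{DR14}]
A randomized map $\mathcal{A}$ on $\mathcal{Y}^n$ is $\epsilon$-differentially private if $\PP(\mathcal{A}(Y)\in O)\leq e^\epsilon\,\PP(\mathcal{A}(Y')\in O)$ for all measurable $O$ and all $Y,Y'$ that differ in one entry.
\end{defn}

If $Y$ and $Y'$ differ in $q$ entries, repeated use of the definition gives the same inequality with $e^{q\epsilon}$.

\begin{thm}[{\cite[Proposition 3.3]{BS16}}]\label{thm:kl}
If $e^{-a}\leq dP/dP'\leq e^a$, then $\mathrm{KL}(P\|P')\leq a^2/2$.
\end{thm}

\begin{thm}[Fano's inequality]\label{thm:fano}
Suppose that an event has probability $P_1$ under the joint law of $(X,O)$ and probability at most $P_0<1$ under the product of the marginals. Then $P_1\leq(I(X;O)+\ln2)/\ln(1/P_0)$, where $I$ is the mutual information.
\end{thm}

\begin{thm}[{\cite[Theorem 4.6.1]{V18}}]\label{thm:gram}
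For $d\geq CN$, the Gram matrix of at most $N$ independent uniform vectors in $\{\pm d^{-1/2}\}^d$ has its eigenvalues in $[1/2,2]$ with probability at least $1-2e^{-cd}$.
\end{thm}

\begin{thm}[\cite{G60}]\label{thm:grunbaum}
A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
\end{thm}

The last result is obtained by iterating the one-step Lyapunov inequality of \cite[Theorem 2.3]{AFGO}, as in \cite{KBGY}.

\begin{thm}\label{thm:aybat}
Run NAG on $F\in\mathcal{S}_{\mu,L}(\RR^d)$ from $x_{-1}=x_0$, with stepsize $1/L$ and momentum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If the gradient errors $\eta_1,\dots,\eta_T$ are independent and centered, then
\[
\EE F(x_T)-F^\ast\leq2(1-\kappa^{-1/2})^T(F(x_0)-F^\ast)+\frac1L\sum_{t=1}^T(1-\kappa^{-1/2})^{T-t}\,\EE\|\eta_t\|^2.
\]
\end{thm}

\section{Omitted Proofs}

Whenever we compare two executions of an algorithm, we give them the same random seeds. They then coincide for as long as their evaluations do.

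\subsection{Proof of Lemma \ref{lem:geometry}}\label{app:geometry}

\begin{proof}
The function $r$ is convex, $\|\nabla r\|\leq1$, and $\nabla r$ is $1$-Lipschitz. Part (i) follows from $\|a_j\|\leq4\sqrt N$ and $\nabla G(x)=x+\sum_j\pi_j\nabla h_j(x)$.

For (ii), let $l$ belong to a later group than $j$, so that $\omega_j-\omega_l\geq3w$. If both pieces are quiet, then $h_j(x)-h_l(x)\geq w\,r(x)\geq\gamma$. By \eqref{eq:weights}, $\pi_l=0$.

For (iii), $\Phi$ is convex and nondecreasing in each coordinate, so $\Phi\circ h$ is convex. The Jacobian of $h$ is the sum of the matrix with rows $a_j^\top$ and the matrix $\omega\nabla r^\top$. For regular parameters its norm is at most $4\sqrt{2N}+\sqrt N\leq7\sqrt N$. Hence the Lipschitz constant of $\nabla G$ is at most
\[
2+49N/\gamma=2+49\cdot256N^2\leq13000N^2.
\]
Next, we use $\max_jh_j-\gamma/2\leq\Phi(h)\leq\max_jh_j$ and $r(x)\leq1+\|x\|^2/2$. If some piece is quiet at $x$, then
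\[
G(x)\geq\tfrac12\|x\|^2-w\,r(x)-\gamma/2\geq-w-\gamma/2\geq-1/2.
\]
Put $\beta_j=(kM_i)^{-1/2}$ for $j$ in group $i$, so that $\sum_j\beta_j^2=1$. By regularity, the system $u_j^\top x=-\beta_j$ has a solution with $\|x\|^2\leq2$. At this point $a_j^\top x=-4$ for all $j$, which gives $\min G\leq1-4+\sqrt3\leq-1$. This proves the lower bound on the error.

Finally, the convex combination $\bar a=\sum_j\beta_j^2a_j=4\sum_j\beta_ju_j$ has $\|\bar a\|^2\leq32$. Thus $G(x)\geq\frac12\|x\|^2+\bar a^\top x-\gamma/2\geq-17$ for all $x$, while $G(0)\leq1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hiding}}\label{app:hiding}

\begin{proof}
For a piece $j$ of group $i$, apply the same rules to the function with piece $j$ deleted. This produces points $z_t^{(j)}$ and a time $\tau^{(j)}$ that do not depend on $(u_j,U_j)$. Since $j$ is inactive before round $t_j$, induction gives $z_t=z_t^{(j)}$ for all $t\leq t_j$. Likewise, $\tau=\tau^{(j)}$ if $\tau\leq t_j$. Part (a) follows by applying \eqref{eq:hoeffding} to the points $z_t^{(j)}$ and taking a union bound.

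For (b), call $j$ \emph{accidental} if $t_j\leq T$, $\tau\leq t_j<\tau+M/2$, and $h_j$ is not the unique largest piece at $z_{t_j}$. Each round has at most one unique largest piece. On the event in (b), at least $M/2$ pieces of the group are therefore accidental.

If $j$ is accidental, then by \eqref{eq:weights} there is a $t\leq T$ with $\tau^{(j)}\leq t<\tau^{(j)}+M/2$ such that
\[
0\leq\max_{l\neq j}h_l\big(z_t^{(j)}\big)-h_j\big(z_t^{(j)}\big)<\gamma.
\]
Condition on everything except $U_j$. This fixes the admissible times, the points, and the maximum over $l\neq j$. The value of $h_j$ is affine in $U_j$ with slope at least $w$. So $j$ is accidental with probability at most $(M/2)\gamma/w=1/128$. The expected number of accidental pieces is at most $M/128$, and Markov's inequality gives (b).
\end{proof}

\subsection{Proof of Proposition \ref{prop:late}}\label{app:late}

\begin{proof}
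Take $k=2$. The first group is a gate, whose piece has index $1$, and the second is a chain. Write $u_1=\sigma/\sqrt d$ with $\sigma\in\{\pm1\}^d$, and set
\[
q=\Big\lfloor\frac{10^{-3}}{\sqrt\rho}\Big\rfloor\geq1,\qquad \lambda=\frac{qS_1\sqrt d}{8\sqrt2\,n},\qquad n_0=\lceil n/2\rceil.
\]
Define the convex functions
\[
H(x)=\Phi(h(x))-a_1^\top x,\qquad H_0(x)=\omega_1r(x)-\gamma/2.
\]
The function $H_0$ is not random. Wherever no chain piece is active, $H$ and $H_0$ have the same value and gradient.

\emph{The loss.} Each data point has loss $\frac\mu2\|x\|^2+g(x)$, where $g$ is one of
\[
0,\qquad \pm\frac{S_1}2x_l\quad(1\leq l\leq d),\qquad \frac{n\lambda^2}{n_0\mu}H\Big(\frac{\mu x}\lambda\Big),\qquad \frac{n\lambda^2}{n_0\mu}H_0\Big(\frac{\mu x}\lambda\Big),
\]
and $H$ ranges over all regular parameters. By Lemma \ref{lem:geometry}(iii) and $M\leq c\sqrt\kappa$, all these losses are in $\mathcal{S}_{\mu,L}(\RR^d)$. For the last two types, Lemma \ref{lem:geometry}(i) and the assumption on $n$ give
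\[
\|\nabla g\|_1\leq2\lambda\sqrt d\,(5\sqrt{2M}+4\sqrt2)\leq\frac{3qd\sqrt M}{n}S_1\leq\frac{S_1}2.
\]
Hence Assumption \ref{asmp:sens} holds.

The \emph{real dataset} contains $q$ points with $g=S_1\sigma_lx_l/2$ for each $l$, and $n_0$ points built from $H$. The remaining points have $g=0$. This is possible because $qd\leq n-n_0$. By the choice of $\lambda$, its objective is \eqref{eq:scaling}. The \emph{null dataset} is obtained by replacing $H$ with $H_0$. It depends on the parameters only through $\sigma$, and it always lies in $\mathcal{Y}^n$.

\emph{The gate is not passed before time $\tau$.} Run the algorithm on the null dataset, and let $O$ be the public history before round $\tau$. Changing one sign $\sigma_l$ changes $q$ data points. By Theorem \ref{thm:kl} and the chain rule, the divergence between the two resulting laws of $O$ is at most
\[
\EE\sum_{t<\tau}\frac{(q\epsilon_t)^2}2\leq\frac{q^2\rho}2\leq\frac{10^{-6}}2.
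\]
By convexity of the divergence, the same number bounds $I(\sigma_l;O\mid\sigma_{-l})$, where $\sigma_{-l}$ denotes the other signs. Since the signs are independent,
\[
I(\sigma;O)=\sum_lI(\sigma_l;O\mid\sigma_1,\dots,\sigma_{l-1})\leq\sum_lI(\sigma_l;O\mid\sigma_{-l})\leq10^{-6}d/2.
\]
Let $\mathcal{B}$ be the event that, in this execution, the gate is not quiet at some $z_t$ with $t<\tau$. These points are functions of $O$. Under the product of the marginals of $\sigma$ and $O$, \eqref{eq:hoeffding} bounds the probability of $\mathcal{B}$ by $2Te^{-d/4096}\leq e^{-d/8192}$. Here we used that $d/\ln(dT)\geq2/c$ is large. For the same reason, Theorem \ref{thm:fano} gives
\[
\PP(\mathcal{B})\leq8192\Big(\frac{10^{-6}}2+\frac{\ln2}d\Big)\leq\frac1{16}.
\]

\emph{The chain is not passed afterwards.} Now run the algorithm on the real dataset. All individual evaluations at a point are determined by that point, the gate, and the value and gradient of $G$ there. So Lemma \ref{lem:hiding} applies to the chain. Its part (a) fails with probability at most $2M(T+1)e^{-d/(4096M)}\leq1/16$.

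Assume that (a) holds and that $\mathcal{B}$ does not occur. Suppose that the two executions agree before a round $t<\tau$ and that no chain piece has yet been active. Then the gate and all chain pieces are quiet at $z_t$. By Lemma \ref{lem:geometry}(ii), no chain piece is active at $z_t$, so the executions agree in round $t$ as well. By induction, $\tau$ is the same in both, and $t_j\geq\tau$ for every chain piece.

Recall that $\tau+M/2>T$. Outside the event of Lemma \ref{lem:hiding}(b), some chain piece must therefore have $t_j=T+1$. By (a), this piece is quiet at the output.

In total, with probability at least $1-\frac1{32}-\frac1{16}-\frac1{16}-\frac1{64}\geq\frac34$, the parameters are regular and the error is at least
\[
\frac{\lambda^2}{2\mu}=\frac{q^2dS_1^2}{256\mu n^2}\geq\frac{c\,dS_1^2}{\mu n^2\rho}.
\]
Some fixed choice of regular parameters achieves at least this probability.
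\end{proof}

\subsection{Proof of Theorem \ref{thm:runs}}\label{app:runs}

We use the following change of measure.

\begin{lem}\label{lem:change}
Let $P$ and $P'$ be two laws of a process $(X,o_1,\dots,o_T)$ that give $X$ the same distribution. Under both, conditionally on the past, let $o_t$ have independent Laplace components of scale $1/e_t$, and let the two conditional means differ by $v_t$. Here $e_t$ and $v_t$ depend on the past. Let the event $\mathcal{A}$ be determined at a stopping time $s\leq T$, and suppose that $\sum_{t\leq s}e_t^2\|v_t\|^2\leq V$ on $\mathcal{A}$. Then $P(\mathcal{A})^2\leq e^{9V/8}P'(\mathcal{A})$.
\end{lem}
\begin{proof}
For a shift $a\geq0$ of a standard Laplace variable, the second moment of the likelihood ratio is $\frac23e^a+\frac13e^{-2a}$. By Hoeffding's lemma this is at most $e^{9a^2/8}$. Let $\Lambda_t$ be the density of $P$ with respect to $P'$ up to time $t$. Then $\Lambda_t^2\exp(-\frac98\sum_{l\leq t}e_l^2\|v_l\|^2)$ is a $P'$-supermartingale starting at $1$. Optional stopping gives $\EE_{P'}[\Lambda_s^2\mathbf{1}_{\mathcal{A}}]\leq e^{9V/8}$, and the Cauchy--Schwarz inequality completes the proof.
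\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:runs}]
Take $k=12p$ groups, arranged in $4p$ consecutive triples of the form (chain, gate, chain). Let $M$ be the largest even integer with $13000(kM)^2\leq\kappa$. Set
\[
\rho=\frac{10^{-6}d}{k^4},\qquad B=p\sqrt{M\rho},\qquad \lambda=\frac{BS_1}{n\epsilon}.
\]
Since $pM\leq\sqrt\kappa$, we have
\begin{equation}\label{eq:BN}
B\sqrt N\leq\sqrt{\kappa d/k^3}.
\end{equation}
A data point is a regular choice of parameters, and its loss is \eqref{eq:scaling}. The dataset consists of $n$ copies of one point. By Lemma \ref{lem:geometry}, the losses are in $\mathcal{S}_{\mu,L}(\RR^d)$, and their sensitivity is at most $10\lambda\sqrt{Nd}\leq10d\sqrt\kappa\,S_1/(n\epsilon)\leq S_1$. Moreover,
\[
\frac{\lambda^2}{2\mu}=\frac{B^2\Delta}{2d}\geq\frac{c\sqrt\kappa}{p^3}\Delta.
\]
It suffices to show that, with probability at least $3/4$, the parameters are regular and some piece is quiet at $z_{T+1}$. After rescaling, release $t$ is $\nabla G(z_t)$ plus Laplace noise of scale $1/e_t$, where $e_t=B\epsilon_t/\epsilon$ and $\sum_te_t\leq B$.

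\emph{The groups are passed in order.} Let $\mathcal{Q}$ be the event that the conclusion of Lemma \ref{lem:hiding}(a) holds for all groups. The assumption on $d$ gives $\PP(\mathcal{Q})\geq31/32$. Let $s_i$ be the first $t\leq T+1$ such that no piece of group $i$ is quiet at $z_t$, or $\infty$ if there is none. Put $s_0=1$ and $I_i=\{t:s_{i-1}\leq t<s_i\}$.

On $\mathcal{Q}$, every piece is quiet when it first becomes active. Lemma \ref{lem:geometry}(ii) then shows that
\begin{equation}\label{eq:order}
\text{no piece of a group later than $i$ is active in a round $t<s_i$.}
\end{equation}
If in addition $s_i$ is finite, then every piece $j$ of group $i$ has $t_j<s_i$. By \eqref{eq:order}, it has $t_j\in I_i$.

Call a chain $i$ \emph{fast} if $\mathcal{Q}$ holds, $s_i<\infty$ and $|I_i|\leq M/2$. Lemma \ref{lem:hiding}(b) with $\tau=s_{i-1}$ shows that this has probability at most $1/64$. There are $8p$ chains, so by Markov's inequality at most $p$ of them are fast, except with probability $1/8$.

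\emph{Gates are expensive.} Call a gate $i$ \emph{cheap} if $\mathcal{Q}$ holds, $s_i<\infty$ and $\sum_{t\in I_i}e_t^2\leq\rho$. We claim that this has probability at most $1/(64p)$.

Let $j$ be the piece of this gate, and condition on the parameters of the earlier groups. Write $G_i$ for the function \eqref{eq:G} formed from groups $1,\dots,i$ only. Let $P$ be the joint law of $u_j$ and the public history when the releases have mean $\nabla G_{i-1}(z_t)$ for $t<s_{i-1}$ and $\nabla G_i(z_t)$ afterwards. By \eqref{eq:order}, on $\mathcal{Q}$ this execution agrees with the real one up to and including the choice of $z_{s_i}$. It is thus enough to bound $P(\mathcal{A})$, where
\[
\mathcal{A}=\Big\{s_{i-1}<s_i<\infty,\ \sum_{t\in I_i}e_t^2\leq\rho\Big\}.
\]

Let $\theta$ be the weight of piece $j$ in $G_i$ at a point $z$. By \eqref{eq:weights}, the other weights are $(h_l(z)-\nu)_+/\gamma$, with $\nu$ chosen so that they sum to $1-\theta$. For each $\theta\in[0,1]$, this prescription determines them without reference to $u_j$. Each of them is nonincreasing in $\theta$, so together they are $1$-Lipschitz in $\theta$ in the $L_1$ norm. Using Lemma \ref{lem:geometry}(i), we can write
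\begin{equation}\label{eq:leak}
\nabla G_i(z)=\theta a_j+g(z,\theta),
\end{equation}
where the function $g$ does not involve $u_j$ and is $6\sqrt N$-Lipschitz in $\theta$. Let $\theta_t$ be the weight at $z_t$.

Call round $t$ \emph{sharp} if $e_t\geq N^{-1/2}$. On any history there are at most $J=\lfloor B\sqrt N\rfloor$ sharp rounds. Fix a vector of guesses $\vartheta\in\{0,\frac1M,\dots,1\}^J$. Put $\hat\theta_t=\vartheta_l$ if $t$ is the $l$-th sharp round, and $\hat\theta_t=0$ if $t$ is not sharp. Let $\mathcal{A}_\vartheta$ be the part of $\mathcal{A}$ on which $|\theta_t-\hat\theta_t|\leq1/M$ in all sharp rounds of $I_i$. These $(M+1)^J$ events cover $\mathcal{A}$.

Define $P_\vartheta$ like $P$, but with mean $g(z_t,\hat\theta_t)$ for $t\geq s_{i-1}$. Under $P_\vartheta$ the public history is independent of $u_j$. Hence \eqref{eq:hoeffding} gives
\[
P_\vartheta(\mathcal{A}_\vartheta)\leq P_\vartheta(s_i<\infty)\leq2(T+1)e^{-d/(512k^3)}.
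\]
Let $v_t$ be the difference between the means under $P$ and $P_\vartheta$. It is zero for $t<s_{i-1}$. On $\mathcal{A}_\vartheta$, \eqref{eq:leak} gives $\|v_t\|\leq4\sqrt k+6\sqrt N/M\leq10\sqrt k$ in the sharp rounds of $I_i$. In its other rounds we have $\|v_t\|\leq10\sqrt N$, and so $e_t^2\|v_t\|^2\leq100\sqrt N\,e_t$. Therefore, on $\mathcal{A}_\vartheta$,
\[
\sum_{t<s_i}e_t^2\|v_t\|^2\leq100\big(k\rho+B\sqrt N\big).
\]
We apply Lemma \ref{lem:change} with $X$ consisting of $u_j$ and the public seed, and with the stopping time $\min\{s_i-1,T\}$. Summing over $\vartheta$ and using \eqref{eq:BN}, we obtain, with $D=d/k^3$,
\[
P(\mathcal{A})\leq\sqrt{2(T+1)}\,\exp\Big(\big(57+\ln(M+1)\big)\sqrt{\kappa D}+57\cdot10^{-6}D-\frac D{1024}\Big).
\]
Since $D$ is at least a large constant times $\kappa\ln^2(\kappa T)$, this is at most $\sqrt{2(T+1)}\,e^{-D/2048}\leq1/(64p)$. The claim is proved. As there are $4p$ gates, none is cheap, except with probability $1/16$.

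\emph{The budget is exceeded.} With probability at least $1-\frac1{32}-\frac1{32}-\frac18-\frac1{16}=\frac34$, the parameters are regular, $\mathcal{Q}$ holds, at most $p$ chains are fast, and no gate is cheap. Suppose that, on this event, no piece is quiet at $z_{T+1}$. Then all $s_i$ are finite, and $I_1,\dots,I_k$ are consecutive nonempty intervals of rounds.

The rounds of at most $p-1$ triples meet more than one run, and at most $p$ triples contain a fast chain. Consider one of the remaining triples, of which there are at least $2p$. Let $E$ be the sum of $e_t$ over its rounds. Choose its second chain if the run containing it is increasing, and its first chain otherwise. This chain has more than $M/2$ rounds, so one of them has $e_t\leq2E/M$. By Definition \ref{def:runs}, every round of the gate then has $e_t\leq4E/M$. Since the gate is not cheap, $\rho<4E^2/M$.

Summing over $2p$ such triples gives $\sum_te_t>p\sqrt{M\rho}=B$, which is a contradiction.
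\end{proof}

\subsection{Proof of Proposition \ref{prop:cut}}\label{app:cut}

\begin{proof}
Let $J=\lceil C_1d\ell\rceil$ and $R=64C_2\ell JS_1/(\mu n\epsilon)$, where $C_1$ is a large constant and $C_2$ is large in terms of $C_1$. The algorithm has $Q$ stages of $J$ rounds each. Stage $s$ uses the radius $R_s=2^{Q-s}R$ and the noise scale $b^{(s)}=\mu R_s/(32C_2\ell)$. The budgets are nondecreasing, and they sum to $\sum_sJS_1/(nb^{(s)})\leq\epsilon$.

A stage starts with the ball $\mathcal{K}_1$ of radius $R_s$ around the output of the previous stage, or around $x_0$ if $s=1$. We number its rounds $1,\dots,J$. In round $t$, the point $z_t$ is the centroid of $\mathcal{K}_t$, and
\[
\mathcal{K}_{t+1}=\{x\in\mathcal{K}_t:o_t^\top(z_t-x)\geq0\}.
\]
By the minimax theorem, there is a probability vector $\pi$ such that
\[
v:=\max_{x\in\mathcal{K}_1}\min_to_t^\top(z_t-x)=\max_{x\in\mathcal{K}_1}\sum_t\pi_to_t^\top(z_t-x).
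\]
The output of the stage is $\bar z=\sum_t\pi_tz_t$.

For a unit vector $u$ and Laplace noise $\eta$ of scale $b$, we have $\EE e^{u^\top\eta/(2b)}=\prod_l(1-u_l^2/4)^{-1}\leq4/3$. Thus $\PP(|u^\top\eta|>C_2\ell b)\leq3e^{-C_2\ell/2}$. We apply this in every round to the $d$ coordinate vectors and to the direction of $z_t-x^\ast$. By a union bound, with probability at least $3/4$, all these components are at most $\mu R_s/32$ in absolute value in every stage $s$. We work on this event.

Suppose that $x^\ast\in\mathcal{K}_1$ in stage $s$. This holds for $s=1$, because $R\geq\sqrt{\Delta/(d\mu)}$ implies $R_1\geq\sqrt{2E_0/\mu}$. Then $\|o_t\|\leq\Gamma:=(2\kappa+\sqrt d)\mu R_s$ in every round of the stage, and $v\leq2R_s\Gamma$. If $v>0$ and $x$ attains the max-min, then
\[
x+\frac{v}{2R_s\Gamma}(\mathcal{K}_1-x)\subseteq\mathcal{K}_{J+1}.
\]
Comparing volumes and using Theorem \ref{thm:grunbaum}, we get $v\leq2R_s\Gamma(1-1/e)^{J/d}\leq\mu R_s^2/16$. By convexity,
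\[
F(\bar z)-F^\ast\leq\sum_t\pi_t\nabla F(z_t)^\top(z_t-x^\ast)\leq v+\max_t|\eta_t^\top(z_t-x^\ast)|\leq\frac{\mu R_s^2}8.
\]
Strong convexity gives $\|\bar z-x^\ast\|\leq R_s/2$, so $x^\ast$ lies in the initial ball of the next stage. The final error is at most $\mu R^2/8\leq Cd\ell^4\Delta$.
\end{proof}

\end{document}
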